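# Universality of the Periodogram and the Normal Model for the Empirical Cepstrum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Methods for smoothing or thresholding the empirical cepstrum treat all of its coefficients as independent normal variables. This paper justifies that practice for a class of non-Gaussian signals, discrete-valued ones included, through a general transfer theorem. Take $N$ i.i.d. samples with a finite moment of some order above four, and exclude an event of vanishing probability. Then every polynomial in the whole normalized periodogram, of degree up to a small power of $N$, has asymptotically the same mean as under Gaussian noise reweighted by one explicit factor. The error is measured against the Gaussian root mean square of the polynomial, and the factor depends only on the skewness. Two consequences are proved for linear processes driven by such noise, with short memory and a positive spectrum. First, all the empirical cepstral coefficients are jointly asymptotically independent and normal, uniformly over rectangles, and only the zeroth variance needs correcting. Second, cepstrum smoothing tuned by Stein's unbiased risk estimate is asymptotically optimal for the actual data, under the conditions on the smoothers previously used with an exact normal model.**

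***Index Terms*—Cepstrum, high-dimensional central limit theorem, low-degree polynomials, periodogram, Stein's unbiased risk estimation (SURE), universality.**

## I. Introduction

The cepstrum was introduced in [1] as a device for locating echoes, and it is now a standard tool in speech analysis, seismology and spectral estimation. Its raw estimate is noisy, so it is often thresholded [19] or smoothed [15]. Both remedies rest on a single distributional model. This paper asks in what sense, and for which signals, that model is true.

Let $y_0,\dots,y_{N-1}$, with $N=2n$, be observations of a real stationary signal with spectral density $\Phi$. Put $\omega_j=2\pi j/N$, $\Phi_j=\Phi(\omega_j)$ and $\hat\Phi_j=N^{-1}|\sum_t y_te^{-\mathrm i\omega_jt}|^2$. For $k=0,\dots,n$, the cepstrum and the empirical cepstrum are

$$c_k=\frac1N\sum_{j=0}^{N-1}e^{\mathrm i\omega_jk}\ln\Phi_j,\qquad \hat c_k=\frac1N\sum_{j=0}^{N-1}e^{\mathrm i\omega_jk}\ln\hat\Phi_j+\gamma\delta_k,$$

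where $\gamma$ is Euler's constant and $\delta_k=1\{k=0\}$. The *normal model* says that the $\hat c_k$ are independent, with

$$\hat c_k\sim \mathcal N(c_k,s_k^2),\qquad s_k^2=\frac{\pi^2}{3\nu_kN},\qquad \nu_k=\begin{cases}1,&k=0,n\\2,&0<k<n.\end{cases}\tag{1}$$

Lai, Lee, Wong and Yao [15] take (1) as exact when they prove that their estimator *SURESmooth* is asymptotically optimal. It cannot be exact, since the log-periodogram would then be normal too. For binary white noise, the periodogram takes only finitely many values and can vanish.

The available theory covers much less than (1). For Gaussian signals, the covariances of the $\hat c_k$ are studied in [7], and contiguity and equivalence results for the whole sample appear in [4] and [11]. For non-Gaussian signals, the closest work is [2], [8]–[10] and [20]. It uses Edgeworth expansions for a fixed number of ordinates to obtain limit theorems and moment bounds for sums of functions of the periodogram. Its results for the logarithm require a smoothness condition of Cramér type, which excludes discrete noise. Limit laws involving all indices at once are known for the largest periodogram ordinate [5] and the largest sample autocovariance [22], which come from linear and quadratic forms in the data. To our knowledge, none is known for the cepstrum of a non-Gaussian signal. The high-dimensional central limit theorem of [3] does not apply, because the ordinates are dependent.

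We consider signals $y_t=\sum_{s\in\mathbb Z}\psi_sx_{t-s}$ under the following conditions.

(C1) The $x_t$ are i.i.d. with mean 0, variance 1 and $\mathrm E|x_t|^q\le K$ for some $q>4$.

(C2) $\sum_s|s\psi_s|<\infty$, and $\Psi(\omega)=\sum_s\psi_se^{-\mathrm i\omega s}$ has no zeros.

Thus $\Phi=|\Psi|^2$. Every stable and invertible ARMA filter is allowed, and no density is assumed. Write $\kappa_3=\mathrm Ex_t^3$ and $\kappa_4=\mathrm Ex_t^4-3$.

Section II presents the transfer theorem. Section III applies it to the joint law of all the $\hat c_k$, and Section IV treats *SURESmooth*. Section V concludes, and the proofs are in the appendices.

## II. A Transfer Theorem for the Periodogram

This section concerns the driving noise $x=(x_0,\dots,x_{N-1})$. Let

$$d_j=N^{-1/2}\sum_{t=0}^{N-1}x_te^{-\mathrm i\omega_jt},\quad I_j=|d_j|^2,\quad \bar I=|x|^2/N,\quad U=(I_j/\bar I)_{j=0}^n,$$

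with $U=(1,\dots,1)$ if $x=0$. The symbols $\mathrm E_*$ and $\|\cdot\|_*$ denote the mean and the $L^2$ norm when $x$ is standard Gaussian. In that case $I_0,\dots,I_n$ are independent.

### A. The Skewness Factor

In terms of the Laguerre and Hermite polynomials, put $\mathcal L_{j,a}(t)=(-1)^aL_a(t)$ for $0<j<n$, and $\mathcal L_{j,a}(t)=He_{2a}(\sqrt t)/(2a-1)!!$ for $j=0,n$. Given a polynomial $f(z_0,\dots,z_n)$, form $f^\sharp$ by replacing each monomial $\prod_jz_j^{a_j}$ with $\prod_j\mathcal L_{j,a_j}(I_j)$. Set

$$\beta=\frac{q-4}{150q},\quad D=\lfloor N^\beta\rfloor,\quad B=N^{1/4-15\beta},\quad \Omega=\Big\{\max_{0\le t<N}|x_t|\le B\Big\}.$$

Since $B^q=N^{1+3(q-4)/20}$, we have $\mathrm P(\Omega)\to1$. With indices taken modulo $N$ and $z_{N-j}=z_j$, define

$$\Theta=\frac1{12N}\sum_{j_1+j_2+j_3\equiv0}z_{j_1}z_{j_2}z_{j_3},\qquad \Lambda=\sum_{0\le m\le D/3}\frac{\kappa_3^{2m}}{m!}(\Theta^m)^\sharp.\tag{2}$$

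### B. Main Result

*Theorem 1:* Under (C1), there are $C$ and $N_0$, depending only on $q$ and $K$, such that for $N\ge N_0$ we have $\|\Lambda\|_*\le C$ and

$$\big|\mathrm E\{P(U)\mid\Omega\}-\mathrm E_*\{P(U)\Lambda\}\big|\le CN^{-\beta}\|P(U)\|_*\tag{3}$$

for every polynomial $P$ of degree at most $D$. In particular, after enlarging $C$,

$$|\mathrm E\{P(U)\mid\Omega\}|\le C\|P(U)\|_*.\tag{4}$$

The polynomial may involve all $n+1$ ordinates and needs no special structure. The law of the noise enters the approximation only through $\kappa_3^2$.

*Corollary 1:* Fix a law satisfying (C1). The supremum of $|\mathrm E\{P(U)\mid\Omega\}-\mathrm E_*P(U)|$ over polynomials of degree at most $D$ with Gaussian variance 1 tends to zero if and only if $\kappa_3=0$.

For random signs, $\Omega$ always occurs and $U$ is the periodogram itself. Its law is singular with respect to the Gaussian law of $U$. Yet for any fixed $b<1/150$, no polynomial of degree $N^b$ separates the two in this sense. This is a low-degree lower bound, in the sense of [14], for a detection version of the bit retrieval problem [6].

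The proof has three steps. The Gaussian norm is first dominated by a norm in which the time lags become independent. An expansion over connected graphs then leaves only three graphs that are not small. Two of these describe a change of scale and disappear on normalization, and the third is $\Theta$.

## III. Joint Normality of the Whole Empirical Cepstrum

A rectangle is a product of $n+1$ intervals, bounded or not. The probability that some $\hat\Phi_j$ vanishes tends to zero (Lemma 2), so the definition of $\hat{\mathbf c}=(\hat c_0,\dots,\hat c_n)^T$ on that event is immaterial.

*Theorem 2:* Assume (C1) and (C2). Let $Z_0,\dots,Z_n$ be independent centered normal variables with variances $s_k^2+\delta_k\kappa_4/N$. Then

$$\sup_{\text{rectangles }\mathcal R}\big|\mathrm P(\hat{\mathbf c}-\mathbf c\in\mathcal R)-\mathrm P(Z\in\mathcal R)\big|\longrightarrow0.\tag{5}$$

The kurtosis term is familiar from the limit theory of a single periodogram functional [9], [10]. Theorem 2 shows that, for rectangles, it is the only correction that (1) needs. The extreme value law for independent normal variables now gives the following.

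*Corollary 2:* Under (C1) and (C2), for every real $t$,

$$\mathrm P\Big\{\max_{1\le k\le n}\frac{(\hat c_k-c_k)^2}{s_k^2}\le2\ln n-\ln\ln n+t\Big\}\longrightarrow\exp(-\pi^{-1/2}e^{-t/2}).\tag{6}$$

This yields simultaneous confidence intervals for $c_1,\dots,c_n$ with no nuisance parameter. It also gives the asymptotic false alarm probability for the original use of the cepstrum, the search for a peak at an unknown delay against a known background.

## IV. Asymptotic Optimality of *SURESmooth* Without the Normal Model

Let $\{\mathbf S_\alpha:\alpha\in\mathcal A_n\}$ be a finite family of nonrandom smoothing matrices. For *SURESmooth*, $\alpha$ consists of the bandwidth and the parameter of the grid transformation. Let $L(\alpha)=|\mathbf S_\alpha\hat{\mathbf c}-\mathbf c|^2/(n+1)$ be the loss, and let $R(\alpha)$ be the mean it would have under (1). The selected index $\hat\alpha$ minimizes

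$$\hat R(\alpha)=\frac1{n+1}\Big[|\mathbf S_\alpha\hat{\mathbf c}-\hat{\mathbf c}|^2-\sum_{k=0}^n\{1-2(\mathbf S_\alpha)_{kk}\}s_k^2\Big].\tag{7}$$

We assume the following.

(A1) The operator norms of the $\mathbf S_\alpha$ are bounded uniformly in $\alpha$ and $n$.

(A2) $\sum_{\alpha\in\mathcal A_n}\{n^2R(\alpha)\}^{-p}\to0$ for some fixed $p\ge1$.

With $p=1$ these are the assumptions of [15]. Larger values of $p$ admit any search set of polynomial size, provided $\min_\alpha n^2R(\alpha)$ grows like a power of $n$.

*Theorem 3:* Under (C1), (C2), (A1) and (A2),

$$\max_{\alpha\in\mathcal A_n}\Big|\frac{L(\alpha)}{R(\alpha)}-1\Big|\xrightarrow{P}0\qquad\text{and}\qquad\frac{L(\hat\alpha)}{\min_{\alpha\in\mathcal A_n}L(\alpha)}\xrightarrow{P}1.\tag{8}$$

So the risk computed from (1) predicts the actual loss, and the selection rule needs no modification.

## V. Concluding Remarks

For polynomials of degree up to $N^\beta$, the normalized periodogram of white noise satisfying (C1) differs from the Gaussian one only through the skewness. This effect is invisible to rectangles in the cepstral domain. Under the stated conditions, the normal model therefore gives the right answers for simultaneous inference and for risk-based smoothing.

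The exponent $\beta$ has not been optimized, and the results are asymptotic. The variance in Theorem 2 involves the fourth moment, but the boundary case $q=4$ is not settled here. Long memory and nonlinear signals are also not covered.

## Appendix A
## Proof of Theorem 1: The Transfer Theorem

In all appendices, $N$ is large, and $C,c$ are positive constants independent of $N$. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. For Wick's formula and Gaussian polynomial spaces, see [13].

### A. A Dominating Norm

Let $V_j\subset\mathbb R^N$ be spanned by $\cos\omega_jt$ and $\sin\omega_jt$, and let $u^{(j)}$ be the projection of $u$ on $V_j$. Then $\dim V_j=\nu_j$ and $|x^{(j)}|^2=\nu_jI_j$. The functions of the periodogram are exactly those invariant under $\prod_jO(V_j)$.

For a polynomial $Q(u)$, let $\tilde Q(z)$ be its mean under the centered Gaussian law whose covariance is $z_j$ times the identity on each $V_j$. This is a polynomial in $z$. The covariance of $u_t$ and $u_{t'}$ under that law is $r_{t-t'}$, where

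$$r_k=N^{-1}\sum_{j=0}^n\nu_jz_j\cos\omega_jk.$$

Put $A=Nr_0$, $\mathcal D=\sum_jz_j^2\,\partial/\partial z_j$ and $[f,F]=\mathrm E_*(f^\sharp F)$. For smooth invariant $F$ with derivatives of polynomial growth,

$$\mathrm E_*\{Q(\partial)F\}=[\tilde Q,F],\qquad\widetilde{|u|^2Q}=(A+2\mathcal D)\tilde Q.\tag{9}$$

Indeed, averaging $Q$ over the group changes none of these expressions, so it suffices to consider products of factors $|u^{(j)}|^{2a}$. Such a factor has transform $\nu_j(\nu_j+2)\cdots(\nu_j+2a-2)z_j^a$. By Rodrigues' formula, the $a$th power of the Laplacian on $V_j$ multiplies the normal density by the same constant times $\mathcal L_{j,a}(I_j)$. Both identities follow.

Let $\|f\|_\diamond$ be the $L^2$ norm of $f$ when the $z_j$ are independent circular complex normal variables with variances $2/\nu_j$. Distinct monomials are orthogonal, and so are their images under $\sharp$. Also $\|\mathcal L_{j,a}(I_j)\|_*^2\le(2/\nu_j)^aa!=\|z_j^a\|_\diamond^2$. Hence

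$$\|f^\sharp\|_*\le\|f\|_\diamond.\tag{10}$$

Under this complex law $r_0,\dots,r_n$ are independent, because

$$\mathrm E\,r_k\bar r_l=(1\{k\equiv l\}+1\{k\equiv-l\})/N.\tag{11}$$

For homogeneous $f,f'$ of degrees $a,a'$,

$$\|ff'\|_\diamond\le\binom{a+a'}a^{1/2}\|f\|_\diamond\|f'\|_\diamond,\qquad\|\mathcal Df\|_\diamond\le2(a+1)^{3/2}\|f\|_\diamond.\tag{12}$$

The first bound holds because symmetrizing a tensor does not increase its norm. The second is Schur's test: in the orthonormal monomial basis, the entry of $\mathcal D$ that raises the exponent $a_j$ is at most $a_j\sqrt{2(a_j+1)}$.

Next, $\Theta=(N/12)\sum_{k\bmod N}r_k^3$. By (11), this is a combination of cubes of independent standard complex normal variables, with squared coefficients at most $1/(18N)$. The multinomial theorem and $(3a)!\le27^aa!^3$ give, for $m^2\le N$,

$$\|\Theta^m\|_\diamond^2\le m!^2\Big(\frac3{2N}\Big)^m\sum_{a_0+\dots+a_n=m}\prod_ka_k!\le3^mm!.\tag{13}$$

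For the last step, the terms with $i$ nonzero entries sum to at most $\binom Ni\binom{m-1}{i-1}m^{m-i}\le\binom{m-1}{i-1}N^m/m!$. By (10) and (13), $\|\Lambda\|_*\le C$.

### B. Expansion Over Connected Graphs

For $0\le\sigma\le B/N$, let $\mathrm E_\sigma$ refer to the law of $x$ conditioned on $\Omega$ and reweighted in proportion to $e^{-\sigma|x|^2}$. The coordinates remain i.i.d., and $\mathrm E_0=\mathrm E(\cdot\mid\Omega)$. Let $\lambda_m$ be their $m$th cumulant minus that of $\mathcal N(0,1)$. For $m\le3$ we have $\mathrm E(|x_0|^m;|x_0|>B)\le KB^m/N$. Therefore

$$|\lambda_1|\le CB/N,\quad|\lambda_2|\le CB^2/N,\quad|\lambda_3-\kappa_3|\le CB^3/N.$$

For $m\ge4$, the moment formula for cumulants gives $|\lambda_m|\le m^m\mathrm E_\sigma|x_0|^m\le Cm^mB^{m-4}$. Put $\epsilon=N^{-6\beta}$, so that $B=N^{1/4}\epsilon^{5/2}$. Then $\lambda_3$ and $\lambda_4$ are bounded, and

$$|\lambda_m|\le Cm^mN^{(m-4)/4}\epsilon^{m/2},\qquad m\ne3,4.\tag{14}$$

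Let $\mathcal K(u)=\sum_{m\ge1}\lambda_m\sum_tu_t^m/m!$, and let $\mathcal Z=\widetilde{e^{\mathcal K}}$ as a formal power series. For an invariant polynomial $h$, (9) gives

$$\mathrm E_\sigma h=\mathrm E_*\{e^{\mathcal K(\partial)}h\}=[\mathcal Z,h],\tag{15}$$

where only finitely many terms contribute.

The part of $\mathcal Z$ of degree $d$ is $(2^dd!)^{-1}(\sum_{t,t'}r_{t-t'}\partial_t\partial_{t'})^de^{\mathcal K}$ evaluated at $u=0$. Expanding the derivatives gives a sum over partitions $\Pi$ of $\{1,\dots,2d\}$. Regard the blocks of $\Pi$ as vertices and the pairs $\{2i-1,2i\}$ as edges of a multigraph. By the exponential formula,

$$\ln\mathcal Z=\sum_{d\ge1}\frac1{2^dd!}\sum_{\Pi\text{ connected}}W_\Pi\prod_{b\in\Pi}\lambda_{|b|},\qquad W_\Pi=\sum_{t:\Pi\to\mathbb Z_N}\ \prod_{\text{edges }bb'}r_{t(b)-t(b')}.$$

Suppose $\Pi$ is connected and has $v$ vertices. Compute $\|W_\Pi\|_\diamond^2$ by Wick's formula and (11). The result is $N^{-d}$ times the number of choices of two maps $t,t'$, a matching of their edges, and signs, such that matched edges have equal signed differences. Given $t$, the matching and the signs, connectedness determines $t'$ from its value at one vertex. Thus

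$$\|W_\Pi\|_\diamond^2\le2^dd!\,N^{v+1-d}.$$

Let $v_3$ count the vertices of degree 3, and let $m'$ be the total degree of the vertices whose degree is neither 3 nor 4. By (14), the term of $\Pi$ in $\ln\mathcal Z$ has norm at most

$$(Cd)^{2d}N^{(1-v)/2+v_3/4}\epsilon^{m'/2}.$$

If $v\ge3$, or if $v=2$ and $v_3\le1$, the power of $N$ is at most $N^{-v/12}\le\epsilon^{2v}$. Since $4v+m'\ge2d$, the norm is then at most $(Cd)^{2d}\epsilon^d$. The same bound holds when $v=1$ and $d\ne2$.

Three graphs remain. They are a vertex with two loops (one partition), a triple edge (four partitions), and an edge with a loop at each end (six partitions). Using $\sum_{k\bmod N}r_k=z_0$, and bounding the number of partitions by $(2d)^{2d}$, we obtain

$$\ln\mathcal Z=\lambda_3^2\Theta+\frac{\lambda_4A^2}{8N}+\frac{\lambda_3^2z_0A^2}{8N}+\sum_{d\ge1}g_d,\qquad\|g_d\|_\diamond\le(Cd^4\epsilon)^d,\tag{16}$$

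with $g_d$ homogeneous of degree $d$. As $\|A\|_\diamond^2=2N$, it follows from (12) that each part of $\mathcal Z$ of fixed degree has bounded norm.

### C. Removing the Scale

Since $\sum_j\nu_jU_j=N$, the function $h(x)=\bar I^DP(U)$ is an invariant homogeneous polynomial of degree $2D$. Normalize $\|P(U)\|_*=1$. Under Gaussian noise $\bar I$ and $U$ are independent, so

$$\|h-P(U)\|_*=\|\bar I^D-1\|_*\le CD/\sqrt N.\tag{17}$$

A homogeneous polynomial $\phi$ satisfies $\mathrm E_*\Delta\phi=\mathrm E_*(x\cdot\nabla\phi)=(\deg\phi)\mathrm E_*\phi$. Apply this to $\phi=Q(\partial)h$ and use (9). For homogeneous $f$ we get

$$[Af,h]=-2[\mathcal Df,h]+2(D-\deg f)[f,h].$$

We claim that if $k+\deg f\le D$, then

$$|[A^kf,h]|\le M^k\|f\|_\diamond\|h\|_*,\qquad M=C_1D^{3/2}N^{1/4}.\tag{18}$$

The case $k=0$ follows from (10). For $k\ge1$, apply the preceding identity to $A^{k-1}f$, noting that

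$$\mathcal D(A^{k-1}f)=(k-1)A^{k-2}(\mathcal DA)f+A^{k-1}\mathcal Df,\qquad\|\mathcal DA\|_\diamond\le C\sqrt N.$$

By induction and (12), the resulting constant is at most $CD^2\sqrt NM^{k-2}+CD^{3/2}M^{k-1}$. This is at most $M^k$ if $C_1$ is large.

Write $\mathcal Z=e^{\lambda_3^2\Theta}\sum_{a\ge0}Y_a$, with $Y_a$ homogeneous of degree $a$ and $Y_0=1$. Then $Y_a$ is a combination, with coefficients at most 1, of at most $4^a$ products of the other terms in (16). Pair such a product, multiplied by $\Theta^m$, with $h$. The result is zero unless $a+3m\le D$. By (18), each factor $A^2/N$ costs at most $CD^3N^{-1/2}\le CD^3\epsilon^3$. The remaining factors are bounded by (12). Hence

$$|[Y_a\Theta^m,h]|\le(CD^5\epsilon)^a\|\Theta^m\|_\diamond\|h\|_*.$$

Now $D^5\epsilon\le N^{-\beta}$. Sum over $a\ge1$ and $m$ using (13), replace $\lambda_3$ by $\kappa_3$, and use (15) and (17). Uniformly in $\sigma\le B/N$,

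$$\mathrm E_\sigma h=\mathrm E_*\{P(U)\Lambda\}+O(N^{-\beta}).\tag{19}$$

### D. Normalization

Let $\mu$ be the gamma law with shape $D$ and rate $N$. For $x\ne0$,

$$P(U)=\int_0^\infty h(x)e^{-\sigma(|x|^2-N)}\mu(d\sigma).$$

Restricting the integral to $\sigma\le B/N$ omits $P(U)$ times the probability that a gamma variable with shape $D$ and rate 1 exceeds $B\bar I$. This description also holds at $x=0$. When $\bar I\ge1/2$, that probability is at most $2^De^{-B/4}$. The event $\bar I<1/2$ has conditional probability at most $e^{-cN}$, by the lower tail bound for sums of nonnegative variables with bounded variance.

Moreover, $|P(U)|\le N^D$ everywhere. This is because the homogeneous polynomials of degree $2D$ form a rotation-invariant space of dimension at most $N^{2D}$ on the sphere. Since $D\ln N=o(B)$, the omitted part has negligible mean.

For $\sigma\le B/N$, the $\mathrm E_0$-mean of the integrand is $\mathrm E_\sigma h$ multiplied by

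$$\{\mathrm E_0e^{-\sigma(x_0^2-1)}\}^N=\{1+O(\sigma B^2/N+\sigma^2)\}^N=1+O(N^{-1/4}).$$

The mass of $\mu$ beyond $B/N$ is negligible, so (19) proves (3). Inequality (4) follows by Cauchy–Schwarz. ∎

### E. Proof of Corollary 1

If $\kappa_3=0$, then $\Lambda=1$, and we apply (3) to $P-\mathrm E_*P$. Otherwise take

$$T(I)=N^{-1}\sum_{0<j<l,\ j+l<n}(I_j-1)(I_l-1)(I_{j+l}-1).$$

Orthogonality gives $\mathrm E_*T(I)=0$, $\|T(I)\|_*\asymp1$ and $\mathrm E_*\{T(I)\Lambda\}\ge c\kappa_3^2$. Expand $\bar I^3T(U)$ in powers of $\bar I-1$. The constant term is $T(I)$, and the next three coefficients have Gaussian $L^m$ norms $O(1)$, $O(\sqrt N)$ and $O(N)$ for each $m$. Hence $\|T(U)-T(I)\|_*=O(N^{-1/2})$, and (3) shows that $T(U)$ keeps the supremum away from zero. ∎

## Appendix B
## Small Ordinates and Leakage

Put $\tau=N^{-2/5}$. Consider a bounded number of radial functions $\phi$ on $\mathbb C$ whose derivatives of each order $k\ge0$ are bounded by $C_k(N+|d|)\tau^{-k}$. Call $F$ *tame* if it is a polynomial of bounded degree, with coefficients $O(N^C)$, in the variables $\phi(d_j)$, $0<j<n$. An example is

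$$\zeta_j=\ln(I_j+\tau^2)-\mathrm E_*\ln(I_1+\tau^2).$$

The next lemma combines (16) with an Edgeworth expansion for smooth functions, a device also used in [10].

*Lemma 1:* Under (C1), tame $F$ satisfy $|\mathrm E_0F|\le C(1+\|F\|_*)$, where $C$ depends only on $q$, $K$ and the bounds defining tameness. Also,

$$\mathrm P(|d_j|\le a\mid\Omega)\le Ca^2,\qquad a\ge\tau,\quad0<j<n.\tag{20}$$

*Proof:* Each monomial $f$ of $F$ is a function on a space $V_J=\bigoplus_{j\in J}V_j$ of bounded dimension. For $u\in V_J$ we have $|u_t|\le C|u|/\sqrt N$. Hence the characteristic function $\varphi(u)=\mathrm E_0e^{\mathrm iu\cdot x}$ satisfies $|\varphi(u)|\le e^{-|u|^2/4}$ for $|u|\le N^{0.45}$. Esseen's concentration inequality gives (20).

For $u$ in the complexification of $V_J$ with $|u|\le N^{1/6}$, we have $B\max_t|u_t|\to0$, and so

$$|\mathcal K(u)|\le C(|\lambda_1|\sqrt N|u|+|\lambda_2||u|^2+N^{-1/2}|u|^3)\le C.$$

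Let $Q_m$ be the Taylor polynomial of $e^{\mathcal K}$ of degree $m$. Use Cauchy's estimate for $|u|\le N^{1/12}$ and Gaussian decay beyond. This gives

$$\varphi(u)-e^{-|u|^2/2}Q_m(\mathrm iu)=O(N^{-m/12}),\qquad u\in V_J,\quad|u|\le N^{0.45},$$

and the difference is bounded on all of $V_J$.

Multiply $f$ by a smooth radial cutoff equal to 1 up to radius $N$ and to 0 beyond $2N$. This changes nothing on $\Omega$, and the change in $\|\cdot\|_*$ is negligible. The Fourier transform of $f$ is now $O(N^C)$. By the derivative bounds, its absolute integral over $|u|>N^{0.45}$ is negligible. Apply Fourier inversion and (9), and sum over the polynomially many monomials. For large fixed $m$ we get $\mathrm E_0F=[\tilde Q_m,F]+O(1)$. Finally, $\|\tilde Q_m\|_\diamond\le C$ by the remark after (16). ∎

The next lemma uses the Fourier method of Halász [12]. For the related question of singular circulant sign matrices, see [18].

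*Lemma 2:* Under (C1) and (C2), $\mathrm P(\min_j\hat\Phi_j\le N^{-3})\to0$, uniformly over the laws in (C1). In particular, this holds for $\min_jI_j$.

*Proof:* Let $\theta=e^{-\mathrm i\omega_j}$ have order $m$. Then $m$ divides $N$, and at most $m$ indices $j$ have this order. Write $S=\sum_{t=0}^{N-1}y_t\theta^t=\sum_ua_ux_u$. By (C2),

$$a_u=\Psi(\omega_j)\theta^u+O(1/N),\qquad u\in T=\mathbb Z\cap[N/4,3N/4).$$

We must bound $\mathrm P(|S|\le1/N)$. The real or the imaginary part of $\sum_{u\in T}a_ux_u$ has variance at least $cN$, so the Berry–Esseen theorem gives $O(N^{-1/2})$. This handles the at most $N^{2/5}$ indices with $m\le N^{1/5}$.

Now let $m>N^{1/5}$. Let $\mu$ be the probability measure on the plane with Fourier transform $(1-N|\operatorname{Re}z|/2)_+(1-N|\operatorname{Im}z|/2)_+$, and let $\varphi$ be the characteristic function of $x_0$. Then

$$\mathrm P(|S|\le1/N)\le4\int\prod_{u\in T}|\varphi(w\cdot a_u)|\,\mu(dw).$$

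With $Y=x_0-x_1$, we have $|\varphi(s)|\le\exp\{-\mathrm E(1-\cos sY)/2\}$ and $\mathrm P(|Y|\ge1)\ge c$. Put $G=|T|^{-1}\sum_{u\in T}\cos(Yw\cdot a_u)$. By Jensen's inequality, the product is at most

$$\mathrm E\{e^{-cN(1-G)}\mid|Y|\ge1\}\le e^{-cN/2}+16\,\mathrm E(G^4\mid|Y|\ge1).$$

For $|Y|\ge1$, the integral $\int G^4d\mu$ is at most the proportion of signed quadruples from $T$ with $|\sum_{i=1}^4\pm a_{u_i}|\le3/N$. For these, the numbers $b_i=\pm\theta^{u_i}$ satisfy $|b_1+b_2+b_3+b_4|\le C/N$.

In a uniformly chosen quadruple, the $b_i$ are independent $2m$th roots of unity, and each value has probability $O(1/m)$. Numbers of modulus 1 satisfy

$$\big||b_1+b_2+b_3|^2-1\big|=|b_1+b_2||b_1+b_3||b_2+b_3|.$$

So one factor on the right must be $O(N^{-1/3})$, which has probability $O(N^{-1/3}+1/m)$. Given $b_1,b_2,b_3$, only $O(1)$ values of $b_4$ qualify. Hence $\mathrm P(|S|\le1/N)\le CN^{-1/5}/m$. Summing over $j$ gives at most $CN^{-1/5}$ times the number of divisors of $N$, which tends to zero. ∎

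Finally, Bartlett's decomposition gives

$$\xi_j:=\ln(\hat\Phi_j/\Phi_j)+\gamma=\ln|d_j+N^{-1/2}H(\omega_j)|^2+\gamma,\tag{21}$$

where

$$H(\omega)=\frac1{\Psi(\omega)}\sum_s\psi_se^{-\mathrm i\omega s}\Big(\sum_{t=-s}^{N-1-s}-\sum_{t=0}^{N-1}\Big)x_te^{-\mathrm i\omega t}.$$

Let $\varrho$ be the sum of the moduli of the Fourier coefficients of $H$. By (C2) and Wiener's lemma, $\mathrm E\varrho\le C$. By the central limit theorem, $\xi_0$ and $\xi_n$ are $O_P(1)$. Let $\mathcal E$ be the event that $\Omega$ occurs, all $I_j$ and $\hat\Phi_j$ exceed $N^{-3}$, and $\varrho+|\xi_0|+|\xi_n|\le M_0$. Taking $M_0$ large makes $\liminf\mathrm P(\mathcal E)$ arbitrarily close to 1. On $\mathcal E$, all $\xi_j$ and $\ln I_j$ are $O(\ln N)$. Constants in bounds on $\mathcal E$ may depend on $M_0$.

## Appendix C
## Proof of Theorem 2: Joint Normality

For vectors indexed by $k=0,\dots,n$, write $F\approx F'$ if $\max_k|F_k-F_k'|=O_P(N^{-c})$ for some $c>0$. Unmarked sums over $j$ run over $0<j<n$. Let

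$$F_k=\frac2{\sqrt N}\sum_j(\ln I_j+\gamma)\cos\omega_jk.$$

### A. Removing the Filter

Put $a=N^{-1/20}$ and $b(d)=\bar d/(|d|^2+a^2)$. On $\mathcal E$, consider

$$\xi_j-\ln I_j-\gamma-2N^{-1/2}\operatorname{Re}\{H(\omega_j)b(d_j)\}.$$

It is always $O(\ln N)$. When $|d_j|>\tau$, (21) bounds it by

$$\frac C{NI_j}+\frac{Ca^2}{\sqrt N\,|d_j|(I_j+a^2)}.$$

By (20), the sum of its moduli over all $j$ is $O_P(a\sqrt N)$. Expanding $H$ in its Fourier series therefore gives

$$\max_k|\sqrt N(\hat c_k-c_k)-F_k|\le O_P(a)+2\varrho\max_{k\bmod N}|G_k|,\qquad G_k(x)=\frac1N\sum_{j=0}^{N-1}b(d_j)e^{\mathrm i\omega_jk}.$$

Cyclic shifts of $x$ permute the $G_k$ transitively, and $\sum_k|G_k|^2\le a^{-2}$. Thus $\mathrm E|G_k|^2\le N^{-9/10}$. Hence each set

$$\mathcal B_k=\Big\{x:|G_k(x)|\le N^{-1/4},\ \sum_tx_t^4\le N\ln N\Big\}$$

has probability at least $1/2$. Under a product measure, the Hamming distance to such a set exceeds $m$ with probability at most $2e^{-cm^2/N}$ [17]. So with probability tending to one, $\sum_tx_t^4\le N\ln N$ and every $\mathcal B_k$ contains a point $x'$ that differs from $x$ in at most $\sqrt N\ln N$ places. By Cauchy–Schwarz, $|x-x'|\le CN^{3/8}\ln N$. Consequently,

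$$|G_k(x)-G_k(x')|\le Ca^{-2}N^{-1/2}|x-x'|\le CN^{-1/40}\ln N.$$

We conclude that $\sqrt N(\hat{\mathbf c}-\mathbf c)\approx F$.

### B. Removing the Singularity

Parts B–D allow the law of the noise to vary with $N$ within (C1). Put $\eta=N^{-\beta/10}$ and $\ell(t)=\ln(t+\eta)-\mathrm E_*\ln(I_1+\eta)$.

By (20) and Lemma 2, replacing $\ln I_j+\gamma$ with $\zeta_j$ changes all $F_k$ by at most $O_P(\sqrt N\tau^2\ln N)$. Under Gaussian noise, the variables $\zeta_j-\ell(I_j)$ are independent and centered, with variance $O(\eta)$ and bounded moments of every order. By Rosenthal's inequality,

$$(N\eta)^{-1/2}\sum_j\{\zeta_j-\ell(I_j)\}\cos\omega_jk$$

has bounded Gaussian moments of every order. Its powers are tame, so Lemma 1 gives the same under $\mathrm E_0$. A union bound shows that replacing $\zeta_j$ with $\ell(I_j)$ costs $O_P(\eta^{1/4})$, uniformly in $k$.

Let $V=\sqrt N(\bar I-1)$, and let $\check I=\bar I-I_0/N$ be the sample variance. Define

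$$X_k=\frac2{\sqrt N}\sum_j\ell(U_j)\cos\omega_jk,\qquad X_k^\circ=\frac2{\sqrt N}\sum_j\{\ell(I_j)\cos\omega_jk-\delta_k(I_j-1)\},$$

$$W_k=\frac2{\sqrt N}\sum_j\{\ln(I_j/\check I)+\gamma\}\cos\omega_jk.$$

For $k\ge1$, $|\sum_j\cos\omega_jk|\le1$. When $|V|\le\ln N$, we also have $\ell(I_j)-\ell(U_j)=\ln\bar I+O\{|\bar I-1|\eta/(I_j+\eta)\}$. In that case

$$\max_k|X_k-X_k^\circ|\le\frac{C|V|}N\sum_j\frac\eta{I_j+\eta}+\frac{C(1+V^2+I_0+I_n)}{\sqrt N}.$$

Together with (20), these estimates give

$$F\approx(W_k+\delta_kV)_k,\qquad W\approx X^\circ\approx X.\tag{22}$$

Under Gaussian noise, exponential tail bounds give more: $\max_k|X_k-X_k^\circ|\le N^{-c}$ outside an event of negligible probability.

### C. Calculations for Gaussian Noise

Let $Z_k'$ be independent centered normal variables with variances $Ns_k^2-2\delta_k$. Take any sequence of nonempty rectangles $\mathcal R=\prod_k\mathcal I_k$, and put $p_k=\mathrm P(Z_k'\notin\mathcal I_k)$ and $w=1/\ln N$. By Mills' ratio,

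$$e_k:=\mathrm P(Z_k'\text{ is within }3w\text{ of an endpoint of }\mathcal I_k)\le C(p_k+N^{-2})/\sqrt{\ln N}.$$

Thus moving all endpoints by $w$ changes $\mathrm P(Z'\in\mathcal R)$ by $o(1)$. The same is true for $\sqrt NZ$. Normal approximation over rectangles is therefore preserved under $\approx$.

We shall prove that

$$\mathrm P(X\in\mathcal R)-\mathrm P(Z'\in\mathcal R)\to0.\tag{23}$$

It suffices to do so when $\sum_kp_k\le K_0$, for each fixed $K_0$. Otherwise, drop constraints until the sum lies in $(K_0-1,K_0]$. Both original probabilities are then at most $e^{1-K_0}+o(1)$.

Let $\chi_k:\mathbb R\to[0,1]$ agree with the indicator of $\mathcal I_k^c$ except within $w$ of the endpoints, and satisfy $|\chi_k^{(i)}|\le C_iw^{-i}$. Set

$$S=\sum_k\chi_k(X_k),\qquad S^\circ=\sum_k\chi_k(X_k^\circ),\qquad S'=\sum_k1\{Z_k'\notin\mathcal I_k\}.$$

Let $S_+$ count the $k$ for which $X_k^\circ$ is within $2w$ of $\mathcal I_k^c$. Let $S_\partial$ count those for which it is within $2w$ of an endpoint.

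We use Zaitsev's theorem [23] in its coupling form. A sum of independent centered vectors in $\mathbb R^m$, each of norm at most $b$, can be coupled with a normal vector of the same covariance so that their distance exceeds $t$ with probability at most $C_me^{-t/(C_mb)}$.

Under Gaussian noise, conditioning on $\max_jI_j\le\ln^2N$ has negligible effect. The summands of $X_k^\circ$ are then independent and $O(N^{-1/2}\ln^2N)$. Since $\operatorname{Var}_*(\ln I_1)=\pi^2/6$ and $\operatorname{Cov}_*(\ln I_1,I_1)=1$, the covariances of $X^\circ$ and $Z'$ differ entrywise by $O(\sqrt\eta)$. So any fixed number of coordinates of $X^\circ$ can be coupled within $N^{-c}$ of those of $Z'$, outside an event of negligible probability.

Expand powers of the counts as sums over tuples of lags, and use $\sum_ke_k\to0$. For each fixed $m\ge1$,

$$\mathrm E_*(S^\circ)^m=\mathrm E(S')^m+o(1),\qquad\mathrm E_*S_+^m=O(1),\qquad\mathrm E_*S_\partial^m\to0.$$

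Outside an event of negligible probability, $|S-S^\circ|\le S_\partial$. Hence $\|S^m-(S^\circ)^m\|_*\to0$.

Next we show that $\Lambda$ has no effect. Take a monomial $f$ of fixed degree, and let $J$ be the set of indices occurring in it. If $J$ contains $0$ or $n$, then $[f,(S^\circ)^m]=0$. Otherwise, let $\nabla_j$ subtract from a function its value at $I_j=1$. Each factor of $f^\sharp$ is centered, so we may replace $(S^\circ)^m$ by $\prod_{j\in J}\nabla_j(S^\circ)^m$ in the pairing. When $\max_jI_j\le\ln^2N$, the derivative bounds on $\chi_k$ show that this mixed difference is at most $C(N^{-1/2}\ln^3N)^{|J|}S_+^m$ in modulus. Thus

$$|[f,(S^\circ)^m]|\le C(N^{-1/2}\ln^3N)^{|J|}.$$

Expand $\Theta^i$ by (2), choosing its $i$ triples one after another. At each step, $O(N^2)$ triples add three new indices to $J$, $O(N)$ add one or two, and $O(1)$ add none. With the coefficient $1/(12N)$, each step contributes $O(N^{-1/2}\ln^9N)$. Therefore $[\Theta^i,(S^\circ)^m]\to0$ for fixed $i\ge1$. Dominated convergence, justified by (13), gives

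$$\mathrm E_*(S^m\Lambda)=\mathrm E(S')^m+o(1),\qquad\|S^m\|_*=O(1).\tag{24}$$

### D. Transfer to General Noise

*Lemma 3:* Let $p,L$ be positive integers and $\lambda\ge1$, with $\lambda^2p/\eta\le L\le N$. Suppose $|f(0)|\le N$ and $|f^{(i)}|\le C_i\lambda^i$ on $\mathbb R$ for all $i\ge1$. For each constant $C_0\ge1$, there is a polynomial $Q$ of degree at most $L$, even if $f$ is even, such that $\|f(Y)-Q(Y)\|_p$ is negligible whenever $\|Y\|_{Lp}\le C_0\sqrt{Lp}$.

*Proof:* Put $T=4C_0\sqrt{Lp}$, and let $Q$ be the best uniform approximation to $f$ on $[-T,T]$. By Jackson's theorem its error is $O\{(\lambda T/L)^i\}=O(\eta^{i/2})$ for every $i$. For $|y|>T$, Chebyshev's growth bound gives $|f(y)|+|Q(y)|\le N^C(2|y|/T)^L$. At $y=Y$, the right side has $L^p$ norm at most $N^C2^{-L}$. ∎

Fix $m$, and put $L_1=\lceil\eta^{-6}\rceil$, $L_2=\lceil\eta^{-3}\rceil$ and $p_1=4mL_2$. Every polynomial to which Theorem 1 is applied below has degree $O(\eta^{-9})$, which is less than $D$.

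For $0<j<n$ we have $\mathrm E_*U_j^a\le a!$, so (4) gives $\mathrm E_0U_j^a\le C(2a)^a$ for $1\le a\le D$. Apply Lemma 3 to $f(y)=\ell(y^2)$ and $Y=\sqrt{U_j}$, with $\lambda=\eta^{-1/2}$, $L=L_1$ and $p=p_1$. This yields polynomials $P_k(U)$ of degree at most $L_1$ such that $\|X_k-P_k\|_{p_1}$ is negligible under both $\mathrm E_*$ and $\mathrm E_0$.

On the sphere $|x|=\sqrt N$, the function $X_k$ has Lipschitz constant $O(\eta^{-1/2})$. Its mean is $o(1)$, by comparison with $X_k^\circ$. Concentration on the sphere gives $\|\sqrt\eta P_k\|_{p_1}\le C\sqrt{p_1}$ under $\mathrm E_*$. By (4), the $L^{p_1/2}$ norm under $\mathrm E_0$ obeys the same bound.

Apply Lemma 3 again, to $f(y)=\chi_k(y/\sqrt\eta)$ and $Y=\sqrt\eta P_k$, with $\lambda=\eta^{-1/2}\ln N$, $L=L_2$ and $p=2m$. Summing over $k$ gives a polynomial $\tilde S(U)$ of degree at most $L_1L_2$ with $\|S-\tilde S\|_{2m}$ negligible under both laws. As $0\le S\le N$, the norm $\|S^m-\tilde S^m\|_2$ is negligible too. Theorem 1 applied to $\tilde S^m$, together with (24), yields

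$$\mathrm E_0S^m=\mathrm E(S')^m+o(1).$$

The variable $S'$ is integer-valued, and $\mathrm Ee^{S'}\le e^{2K_0}$. The method of moments along subsequences gives $\mathrm P(S<1/2)=\mathrm P(Z'\in\mathcal R)+o(1)$. Choosing the $\chi_k$ first above and then below the indicators proves (23). By (22), it holds for $W$ as well.

### E. The Zeroth Coefficient

Fix $\lambda\ge0$. Reweighting the law of $x$ by $e^{-\lambda V}$ leaves its coordinates i.i.d. After standardization they satisfy (C1) with $2K$ in place of $K$. The vector $W$ is unchanged by a common shift and rescaling of the $x_t$. So (23) for $W$ holds under the reweighted law, and

$$\mathrm E(e^{-\lambda V};W\in\mathcal R)=e^{\lambda^2(2+\kappa_4)/2}\,\mathrm P(Z'\in\mathcal R)+o(1).$$

If $\mathrm P(Z'\in\mathcal R)$ stays away from zero, the continuity theorem for Laplace transforms shows that the law of $V$ given $W\in\mathcal R$ tends to $\mathcal N(0,2+\kappa_4)$. Cut the range of $W_0$ into short intervals, and use the bounded density of $Z_0'$. It follows that $(W_k+\delta_kV)_k$ satisfies (23) with an independent $\mathcal N(0,2+\kappa_4)$ variable added to $Z_0'$. The resulting normal vector has the law of $\sqrt NZ$. Part A and (22) complete the proof. ∎

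## Appendix D
## Proof of Theorem 3: Asymptotic Optimality

The first reduction follows [15] and [16]. Suppress $\alpha$, and put

$$\mathbf e=\sqrt N(\hat{\mathbf c}-\mathbf c),\quad\mathbf b=\sqrt N(\mathbf c-\mathbf S\mathbf c),\quad\Sigma=N\operatorname{diag}(s_k^2),\quad\rho=|\mathbf b|^2+\operatorname{tr}(\mathbf S^T\mathbf S\Sigma).$$

Then $\rho=N(n+1)R$, and

$$N(n+1)(L-R)=-2\mathbf b^T\mathbf S\mathbf e+\{\mathbf e^T\mathbf S^T\mathbf S\mathbf e-\operatorname{tr}(\mathbf S^T\mathbf S\Sigma)\},$$

$$N(n+1)(\hat R-L)=|\mathbf e|^2-\operatorname{tr}\Sigma+2\mathbf b^T\mathbf e-2\{\mathbf e^T\mathbf S\mathbf e-\operatorname{tr}(\mathbf S\Sigma)\}.$$

The term $|\mathbf e|^2-\operatorname{tr}\Sigma$ does not depend on $\alpha$. So (8) follows if each other term on the right is $o_P(\rho)$, uniformly in $\alpha$.

We have $\mathbf e=\mathbf O\xi$, where $\xi=(\xi_0,\dots,\xi_n)^T$ and $O_{kj}=N^{-1/2}\nu_j\cos\omega_jk$. The matrix $\mathbf O$ has bounded norm, and $\Sigma=(\pi^2/6)\mathbf O\operatorname{diag}(2/\nu_j)\mathbf O^T$. By (A2), $\min_\alpha\rho\to\infty$. In view of (A1), it is enough to show that, uniformly in $\alpha$,

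$$a^T\xi=o_P(\rho),\qquad\xi^TM\xi-\frac{\pi^2}6\sum_{0<j<n}M_{jj}=o_P(\rho),\tag{25}$$

for nonrandom vectors $a=a_\alpha$ and symmetric matrices $M=M_\alpha$ with $|a|^2+\|M\|_F^2\le C\rho$.

Set $\zeta_0=\zeta_n=0$, $v_0=v_n=1$, and

$$v_j=\frac{1+(I_j+\tau^2)^{-1/2}}{\sqrt N}+\frac{\tau^2\ln N}{I_j+\tau^2},\qquad0<j<n.$$

On $\mathcal E$ we have $|\xi_j-\zeta_j|\le Cv_j$ for all $j$. For interior $j$ with $|d_j|\le\tau$, this holds because $v_j\ge(\ln N)/2$. For $|d_j|>\tau$, it follows from (21) and $\mathrm E_*\ln(1+\tau^2/I_1)=O(\tau^2\ln N)$.

Let $m_j$ be the norm of the $j$th row of $M$, and let $Y_j=(M\zeta)_j/m_j$, with $Y_j=0$ if $m_j=0$. Note that $\operatorname{Var}_*\zeta_1=\pi^2/6+O(\tau^2\ln^2N)$ and $\sum_j|M_{jj}|\le C\sqrt{N\rho}$. On $\mathcal E$, the expressions in (25) are therefore bounded by a constant times the sum of $\sqrt\rho$ and the moduli of

$$a^T\zeta,\quad\zeta^TM\zeta-\mathrm E_*\zeta^TM\zeta,\quad\sum_j|a_j|v_j,\quad\sum_{j,l}|M_{jl}|v_jv_l,\quad\sum_jm_jv_j(1+Y_j^2),\tag{26}$$

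where the sums run from $0$ to $n$.

We claim that under Gaussian noise each variable in (26) has $L^r$ norm $O(\sqrt\rho)$, for every fixed integer $r$. Whittle's inequalities [21] apply to independent centered variables with bounded moments of all orders. They bound the $L^r$ norm of a linear form by $C_r|a|$, and that of a centered quadratic form by $C_r\|M\|_F$. This covers the first two variables.

The $v_j$ are independent with bounded moments, and $\mathrm E_*v_j+\mathrm E_*v_j^2\le CN^{-1/2}$ for $0<j<n$. So the vectors $(\mathrm E_*v_j)_j$ and $(\mathrm E_*v_j^2)_j$ have bounded Euclidean norms. Centering the $v_j$ and applying Whittle's inequalities covers the third and fourth variables.

For the fifth, put $v_j'=v_j(1+|\zeta_j|)^{2r}$. Conditioning on $I_{j_1},\dots,I_{j_r}$ gives

$$\mathrm E_*\prod_{i=1}^rv_{j_i}(1+Y_{j_i}^2)\le C_r\,\mathrm E_*\prod_{i=1}^rv'_{j_i}.$$

Thus its $r$th moment is at most $C_r\mathrm E_*(\sum_jm_jv_j')^r$. The $v_j'$ also have bounded moments, and their means are $O(N^{-1/2})$ for $0<j<n$. Since $\sum_jm_j^2\le C\rho$, the argument for the third variable applies, and the claim follows.

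If $T$ is any variable in (26), then $(T/\sqrt\rho)^{2r}$ is tame, uniformly in $\alpha$. Lemma 1 gives $\mathrm E_0T^{2r}\le C_r\rho^r$. For an integer $r\ge p$ and any $t>0$,

$$\mathrm P\Big(\max_\alpha|T_\alpha|/\rho_\alpha>t\ \Big|\ \Omega\Big)\le C_rt^{-2r}\sum_\alpha\rho_\alpha^{-r}\longrightarrow0$$

by (A2). This proves (25), and hence (8). ∎
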